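# Optimal One-Projection Reductions for Smoothed Online Convex Optimization in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for smoothed online convex optimization (SOCO) with delayed feedback learn on a ball and project onto the feasible set once per round. This preserves the switching cost because Euclidean projections are nonexpansive. In other norms the nearest point can move arbitrarily fast, and on some subsets of $\ell_1^n$ every stateless replacement loses a factor $\Omega(\sqrt n)$. We show that memory removes this obstacle, and we determine the exact worst-case price.

Our black-box reduction plays a sliding average of past projections. It works for every norm, closed convex set and delay sequence, and it uses one projection, with its dual certificate, per round. Suppose gradients may grow by a factor $a$ and movement by a factor $b$. If movement is compared round by round, the optimal pairs are $(2(e^h-1)/h,\ 2e^h/h)$ for $h\in(0,1]$, so the best movement factor is $2e$. If only total movement is compared, they are given by $(a-2)(b-1)=1$ with $a>2$. Here optimality refers to dimension-free guarantees of reductions that transfer the regret of every round, and it holds already in $\ell_1$. As applications, we obtain one-projection algorithms for delayed SOCO in $\ell_p$, $1\le p\le2$, and for undelayed SOCO with time-varying $\ell_1$ switching costs.

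## 1 Introduction

In SOCO, a player chooses decisions $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^n$ and pays a convex loss $f_t(x_t)$ plus the distance it has moved. Performance is measured by the dynamic regret with switching cost,

$$\text{D-R-SC}=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big)-\sum_{t=1}^Tf_t(u_t),$$

where $u_1,\dots,u_T\in\mathcal X$ are arbitrary comparators. We write $P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|$ and take $x_0=u_0=0$. Under delayed feedback, the gradient $g_t=\nabla f_t(x_t)$ becomes available only at the end of round $t+d_t-1$, where $d_t\ge1$.

For the Euclidean norm, Yang et al. [2025] obtain an $O(\sqrt{dT(P_T+1)})$ bound, where $d=\max_td_t$. Their algorithm, Smelt-DOGD, has an efficient variant built on a domain reduction. A base learner produces $y_t$ in a ball, the player uses $x_t=\Pi_{\mathcal X}[y_t]$, and the base learner is updated with a surrogate gradient. The switching cost survives this step because $\|x_t-x_{t-1}\|_2\le\|y_t-y_{t-1}\|_2$.

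Many switching costs are not Euclidean. For example, transaction fees and the number of servers turned on or off are $\ell_1$ distances. The regret part of the reduction is valid in every norm [Cutkosky and Orabona, 2018], but the movement part fails. In $\ell_\infty^3$, let $0<\epsilon\le 1$ and $\mathcal X=\{(s,\epsilon s,-\epsilon s):|s|\le1\}$. For $|\delta|\le\epsilon$, the unique nearest point to $(0,1+\delta,1-\delta)$ has $s=\delta/\epsilon$, so it moves $1/\epsilon$ times as fast as the input. Classical Banach space theory further shows that no fixed map gives a dimension-free guarantee (Proposition 1). We therefore ask:

> *Is there a one-projection reduction that preserves the switching cost in every norm, and what is the least it must lose?*

We answer both parts with a reduction called the sliding average of projections (SAP). It keeps past projections in a weighted first-in-first-out queue and plays their average. With one choice of weights, each step of the player is at most $2e$ times the corresponding step of the base learner. With another, the total movement grows by at most a factor $1+1/\kappa$ and the gradients by at most $2+\kappa$, for any $\kappa>0$. We prove that both trade-off curves are exactly optimal among dimension-free guarantees, even for reductions that know $\mathcal X$ and have unlimited computation. Finally, we combine SAP with non-Euclidean base learners to obtain regret bounds.

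## 2 Related Work

### 2.1 SOCO and Delayed Feedback

Zhang et al. [2018] attain the optimal dynamic regret by combining experts with different learning rates. This design was extended to switching costs by Zhang et al. [2021], to delays by Wan et al. [2024], and to both by Yang et al. [2025]. The last two works replace $dT$ by $S=\sum_td_t$ when gradients arrive in order. Qiu et al. [2026] treat time-varying Euclidean switching costs on $\mathbb R^n$, and they obtain the dependence on $S$, up to logarithms, for any arrival order. Jacobsen et al. [2026] give strongly adaptive guarantees for time-varying costs.

### 2.2 Domain Reductions

Cutkosky and Orabona [2018] remove constraints in any norm at the price of a factor 2 in the gradients. Our surrogate gradient is theirs with a larger coefficient. In Euclidean spaces the factor can be made 1 [Cutkosky, 2020], and Zhao et al. [2022] use this to reach one projection per round. The closest work on non-Euclidean switching costs is that of Zhang et al. [2022], who design a stable $\ell_1$ projection for the probability simplex. We know of no earlier reduction with dimension-free control of the movement for general norms and convex sets.

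### 2.3 Retractions and Related Online Problems

A stateless reduction is a Lipschitz retraction, and Proposition 1 combines arguments of Lindenstrauss [1964] and Sobczyk [1941]. Averaging nearby points of a set is standard in Lipschitz extension [Johnson et al., 1986; Lee and Naor, 2005], where the loss depends on the dimension or a similar parameter. SAP instead averages along the past trajectory.

Our first rule measures time by a discrete form of quasihyperbolic length [Gehring and Palka, 1976], and its constant $e$ parallels randomized online bidding [Chrobak et al., 2008]. Our second rule is a fractional relative of the shortcutting method of Khuller et al. [1995] for light approximate shortest-path trees. Tracking by a confined pursuer also appears in the game of Abel et al. [2020].

## 3 Main Results

We first define reductions, and then present SAP, the lower bounds and two applications. The proofs are in Section 4.

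### 3.1 Assumptions

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$.

**Assumption 1. (Convexity)** The losses are convex. The set $\mathcal X$ is closed and convex, and $0\in\mathcal X$.

**Assumption 2. (Projection oracle)** Given $y$, the oracle returns a point $p\in\arg\min_{x\in\mathcal X}\|y-x\|$ and a vector $w$ such that

$$\|w\|_*\le1,\qquad \langle w,y-u\rangle\ge\|y-p\|\quad\text{for all }u\in\mathcal X.$$

Such a $w$ exists by separation, and one can take $w=0$ when $y\in\mathcal X$. If the norm is differentiable at $y-p$, then $w$ is its gradient there. This is the same information that Cutkosky and Orabona [2018] use.

**Definition 1.** A *reduction* starts from $x_0=y_0=0$. In round $t$ it receives $y_t$ and outputs $x_t\in\mathcal X$. Afterwards, when $g_t$ arrives, it outputs $\tilde g_t$. We require, for all inputs,

$$\|\tilde g_t\|_*\le a\|g_t\|_*,\qquad\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle\quad\text{for all }u\in\mathcal X.\tag{1}$$

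- It is a *stepwise $(a,b)$-reduction* if, in addition, $\|x_t-x_{t-1}\|\le b\|y_t-y_{t-1}\|$ for all $t$.
- It is a *cumulative $(a,b)$-reduction* if, in addition, $\sum_{t\le T}\|x_t-x_{t-1}\|\le b\sum_{t\le T}\|y_t-y_{t-1}\|$ for all $T$.
- It is *stateless* if $x_t=\phi(y_t)$ for a fixed map $\phi$.

By convexity, either type of reduction ensures

$$\text{D-R-SC}\le\sum_{t=1}^T\langle\tilde g_t,y_t-u_t\rangle+b\sum_{t=1}^T\|y_t-y_{t-1}\|,\tag{2}$$

and the base learner faces the original delays. A stepwise reduction also transfers time-varying costs, squared costs and hard limits on each step.

The Euclidean reduction is stateless and stepwise, with $(a,b)=(1,1)$. Through John's ellipsoid it gives $(\sqrt n,\sqrt n)$ in any norm. Without memory, this order of $b$ cannot be improved.

**Proposition 1.** *If $n\ge2$ is a power of two, there is a polytope $\mathcal X\ni0$ in $\ell_1^n$ on which every stateless cumulative $(a,b)$-reduction has $b\ge\sqrt n/2$, whatever the value of $a$.*

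### 3.2 Sliding Average of Projections

The reduction is given in Algorithm 1, where $\mathcal F_t=\{k:k+d_k-1=t\}$.

> **Algorithm 1: SAP**
>
> **Require:** a base learner, and a mass rule with its factor $a$
>
> Initialize a queue that holds $p_0=0$ with mass 1. In each round $t$:
> 1. Receive $y_t$ from the base learner, and call the oracle to obtain $(p_t,w_t)$.
> 2. Set $r_t=\|y_t-p_t\|$ and $\Delta_t=\|y_t-y_{t-1}\|$, and compute a mass $m_t\in[0,1]$.
> 3. Append $p_t$ with mass $m_t$, and delete mass $m_t$ from the old end of the queue.
> 4. Play the mass-weighted average $x_t$ of the queue.
> 5. For each $k\in\mathcal F_t$, send $\tilde g_k=g_k+(a-1)\|g_k\|_*\,w_k$ to the base learner.

**Stepwise rule.** A stored projection stays useful until the input has traveled a distance comparable to its distance from $\mathcal X$. Accordingly, for $h\in(0,1]$ we set

$$m_t=\min\Big\{1,\ \frac1h\ln\Big(1+\frac{\Delta_t}{r_t}\Big)\Big\},\qquad\text{with }m_t=1\text{ if }r_t=0.\tag{3}$$

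**Theorem 1.** *Under Assumptions 1 and 2, SAP with rule (3) and $a=a_h$ is a stepwise $(a_h,b_h)$-reduction, where*

$$a_h=\frac{2(e^h-1)}h,\qquad b_h=\frac{2e^h}h.$$

*In particular, $h=1$ gives $(2e-2,\ 2e)$.*

**Cumulative rule.** When only the total movement matters, the queue can wait until an update is forced. Give $p_s$ the label $\alpha_s=\sum_{j\le s}\Delta_j-r_s$, with $\alpha_0=r_0=0$. For $\kappa>0$, let $m_t$ be the least mass in $[0,1]$ such that, after Step 3,

$$\text{the average label in the queue is at least }\alpha_t-\kappa r_t.\tag{4}$$

This mass exists, because the average is continuous in the mass and equals $\alpha_t$ at mass 1.

**Theorem 2.** *Under Assumptions 1 and 2, SAP with rule (4) and $a=2+\kappa$ is a cumulative $(2+\kappa,\ 1+1/\kappa)$-reduction.*

**Remark 1.** With running sums, maintaining the queue takes amortized $O(n)$ operations per round, although it may hold many points. If memory is scarce, let $\theta=r_t/(r_t+\Delta_t)$, with $\theta=0$ when $r_t=0$, and play

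$$x_t=p_t+\theta^2(x_{t-1}-p_t).$$

This is a stepwise $(4,8)$-reduction. Indeed, $\|x_{t-1}-y_{t-1}\|\le3r_{t-1}$ implies $\|x_{t-1}-y_t\|+r_t\le4(r_t+\Delta_t)$. It follows that $\|x_t-y_t\|\le(1+4\theta-2\theta^2)r_t\le3r_t$ and $\|x_t-x_{t-1}\|\le4(1+\theta)\Delta_t$. Lemma 1 below then gives (1).

### 3.3 Lower Bounds

Both curves are optimal at every point.

**Theorem 3.** *Suppose that, for every $n$, every polytope $\mathcal X\ni0$ in $\ell_1^n$ admits a stepwise $(a,b)$-reduction. Then $a\ge a_h$ and $b\ge b_h$ for some $h\in(0,1]$. In particular, $b\ge2e$.*

**Theorem 4.** *Suppose that, for every $n$, every polytope $\mathcal X\ni0$ in $\ell_1^n$ admits a cumulative $(a,b)$-reduction. Then $a>2$ and $(a-2)(b-1)\ge1$. This remains true if the movement bound may include an additive constant depending on $\mathcal X$.*

**Remark 2.** The gradient factor 2 of Cutkosky and Orabona [2018] is therefore incompatible with any universal movement factor. The smallest possible product $ab$ for a cumulative reduction is $(1+\sqrt2)^2$, attained at $\kappa=\sqrt2$. These statements limit black-box guarantees. They are not lower bounds on the regret of a particular learner.

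**Remark 3.** The proofs use only the movement bound and inequality (9) below. They therefore also apply in $\ell_\infty$, since $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$. They also cover randomized reductions whose guarantees hold in expectation for every fixed input, because $\mathbb E[x_t]$ then satisfies the same two inequalities.

### 3.4 Applications

We first return to the problem of Yang et al. [2025].

**Theorem 5.** *Let the norm be $\ell_p$ with $1\le p\le2$, and put $\Gamma=\min\{1/(p-1),\ln(en)\}$. Suppose that Assumptions 1 and 2 hold, $\mathcal X$ has diameter at most $D$, and $\|g_t\|_*\le G$. Given $D$, $G$, $T$ and $S=\sum_td_t$, an algorithm with one projection onto $\mathcal X$ per round ensures, for all comparators and any arrival order,*

$$\text{D-R-SC}=O\Big((G+1)\sqrt{\Gamma D(D+P_T)S}\Big).$$

**Remark 4.** The hidden constant is absolute, so $\ell_1$ switching costs lose only a factor $\sqrt{\ln(en)}$ relative to the Euclidean bound. The base learner is a mirror descent version of Smelt-DOGD, and the new ingredient is SAP.

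The stepwise guarantee also carries the bound of Qiu et al. [2026] to $\ell_1$ costs under arbitrary convex constraints.

**Corollary 1.** *Let the norm be $\ell_1$, and let Assumptions 1 and 2 hold, with $\mathcal X$ possibly unbounded. Suppose there are no delays, $\|g_t\|_\infty\le G$, and a price $\lambda_t\in[0,\lambda]$ is announced before round $t$. Given $G$, $\lambda$ and $T$, one projection per round suffices for*

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)+\lambda_t\|x_t-x_{t-1}\|_1\big)=\tilde O\Big((G+\lambda)(1+P_T)+\sqrt{P_T\textstyle\sum_t(G^2+\lambda_tG)\|u_t\|_1}\Big),$$

*where $\tilde O$ hides logarithms of $n$, $T$ and $1+P_T$.*

## 4 Theoretical Analysis

We begin with facts shared by the two mass rules. Since $x_t$ is an average of points of $\mathcal X$, it is feasible.

**Lemma 1.** *If $\|x_t-y_t\|\le(a-1)r_t$, then the surrogate gradient in Step 5 satisfies (1).*

*Proof.* The norm bound follows from $\|w_t\|_*\le1$. For $u\in\mathcal X$, Assumption 2 gives

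$$\langle g_t,x_t-u\rangle\le\langle g_t,y_t-u\rangle+(a-1)\|g_t\|_*r_t\le\langle\tilde g_t,y_t-u\rangle.\qquad\blacksquare$$

The distance to a set is 1-Lipschitz, so $|r_t-r_{t-1}|\le\Delta_t$. Let $M_t=\sum_{s\le t}m_s$. Define $I(z)=0$ for $z\le0$, and $I(z)=s$ for $z\in(M_{s-1},M_s]$. After round $t$ the queue corresponds to the interval $(M_t-1,M_t]$. Hence

$$x_t=\int_{M_t-1}^{M_t}p_{I(z)}\,dz,\qquad x_t-x_{t-1}=\int_{M_{t-1}}^{M_t}\big(p_t-p_{I(z-1)}\big)\,dz.\tag{5}$$

### 4.1 Proof of Theorem 1

Let $q_t(s)=p_{I(M_t-s)}$ be the point of age $s\in[0,1)$ after round $t$. We prove by induction that

$$\|q_t(s)-y_t\|+r_t\le2e^{hs}r_t.\tag{6}$$

Both sides vanish for $t=0$. Assume (6) for $t-1$. Using $r_{t-1}\le r_t+\Delta_t$, we obtain

$$\|q_{t-1}(s)-y_t\|+r_t\le(2e^{hs}-1)r_{t-1}+\Delta_t+r_t\le2e^{hs}(r_t+\Delta_t).\tag{7}$$

If $s<m_t$, then $q_t(s)=p_t$ and (6) is immediate. If $s\ge m_t$, then $m_t<1$, so $r_t+\Delta_t=e^{hm_t}r_t$. In this case $q_t(s)=q_{t-1}(s-m_t)$, and (7) yields (6).

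Integrating (6) over $s$ gives $\|x_t-y_t\|\le(a_h-1)r_t$, so Lemma 1 applies.

For the movement, the left side of (7) is an upper bound on $\|p_t-q_{t-1}(s)\|$. The deleted points are those of ages $s\in[1-m_t,1)$. Thus (5) gives

$$\|x_t-x_{t-1}\|\le\int_{1-m_t}^12e^{hs}(r_t+\Delta_t)\,ds=b_h(1-e^{-hm_t})(r_t+\Delta_t)\le b_h\Delta_t.$$

The last step uses $e^{-hm_t}(r_t+\Delta_t)\ge r_t$, which holds in every case of (3). ∎

### 4.2 Proof of Theorem 2

Let $\sigma=\sum_{t\le T}\Delta_t$. The labels are nondecreasing and lie in $[0,\sigma]$. For $s\le t$, the triangle inequality gives

$$\|p_s-y_t\|\le r_s+\sum_{j=s+1}^t\Delta_j=r_t+\alpha_t-\alpha_s.\tag{8}$$

Averaging (8) over the queue and applying (4), we get $\|x_t-y_t\|\le(1+\kappa)r_t$. Thus Lemma 1 applies with $a=2+\kappa$.

Put $A(z)=\alpha_{I(z)}$. For $z\in(M_{t-1},M_t)$, the mass $z-M_{t-1}$ is smaller than $m_t$ and so violates (4). This means that

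$$\kappa r_t<\int_0^1\big(A(z)-A(z-s)\big)\,ds.$$

By (8), we also have $\|p_t-p_{I(z-1)}\|\le2r_t+A(z)-A(z-1)$. Substituting both bounds into (5) and summing over $t$,

$$\sum_{t=1}^T\|x_t-x_{t-1}\|\le W(1)+\frac2\kappa\int_0^1W(s)\,ds,\qquad W(s):=\int_0^{M_T}\big(A(z)-A(z-s)\big)\,dz.$$

Since $A$ vanishes on $(-\infty,0]$, we have $W(s)=\int_{M_T-s}^{M_T}A(z)\,dz\le s\sigma$. The total movement is therefore at most $(1+1/\kappa)\sigma$. ∎

### 4.3 Proof of Theorem 3

A reduction chooses $x_t$ before it sees $g_t$. Maximizing (1) over $\|g_t\|_*=1$ shows that

$$\|x_t-u\|\le a\|y_t-u\|\quad\text{for all }u\in\mathcal X.\tag{9}$$

In particular, $x_t=y_t$ whenever $y_t\in\mathcal X$. In the lower bounds, all gradients actually supplied are zero. The polytopes in this and the next subsection are described up to a translation that puts one vertex at the origin.

**The instance.** Fix $\epsilon>0$ and integers $N>L\ge1$. Take the complete $N$-ary tree of depth $L$. A vertex of depth $k<L$ has height $\ell_k=e^{-\epsilon k}$, and the leaves have height $\ell_L=0$. The length of an edge is the difference of the heights of its ends.

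Use one coordinate per edge. Let $\varphi(v)$ record the lengths of the edges on the path from the root to $v$, with zeros elsewhere. Then $\varphi$ embeds the tree isometrically in $\ell_1$. Let $\mathcal X$ be the convex hull of the images of the leaves.

Every point of $\mathcal X$ equals $\mathbb E\varphi(Z)$ for a random leaf $Z$. Any two such points admit a coupling with

$$\mathbb E\|\varphi(Z)-\varphi(Z')\|=\|\mathbb E\varphi(Z)-\mathbb E\varphi(Z')\|.\tag{10}$$

To build it, match as much mass as possible inside each subtree, working upward from the leaves. The mass that crosses an edge is then exactly the imbalance below that edge, which proves (10).

**The input.** We supply $\varphi(v_0),\dots,\varphi(v_L)$, where $v_0$ is the root. Write the response to $\varphi(v_k)$ as $\mathbb E\varphi(Z_k)$. We choose $v_{k+1}$ to be a child of $v_k$ whose subtree contains $Z_k$ with probability at most $1/N$. By (9), $Z_L=v_L$. Realize $Z_0,\dots,Z_L$ as a Markov chain whose consecutive pairs satisfy (10).

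Let $J_k$ be the depth of the lowest common ancestor of $Z_k$ and $v_L$. The event $\mathcal E=\{J_k\le k\text{ for all }k<L\}$ has probability at least $1-L/N$. The distance from $Z_k$ to $v_L$ is $2\ell_{J_k}$, and the distance from $v_k$ to $v_L$ is $\ell_k$. Applying (9) and (10) with $u=\varphi(v_L)$ gives, for $k<L$,

$$\mathbb E\big[\mathbb I_{\mathcal E}\,2e^{\epsilon(k-J_k)}\big]\le a.\tag{11}$$

If $J_{k+1}\ne J_k$, then $Z_k$ and $Z_{k+1}$ are at distance at least $2\ell_{J_k}$. The stepwise bound therefore gives

$$\mathbb E\big[\mathbb I_{\mathcal E}\,\mathbb I_{\{J_{k+1}\ne J_k\}}\,2e^{\epsilon(k-J_k)}\big]\le b\,\frac{\ell_k-\ell_{k+1}}{\ell_k}.\tag{12}$$

The right side equals $b(1-e^{-\epsilon})$ for $k<L-1$, and $b$ for $k=L-1$.

**Combining the constraints.** Fix $h\in(0,1]$, and let $\omega=(1-h)e^h\in[0,1)$. Multiply (11) by $\omega$ and (12) by $(1-\omega)/(1-e^{-\epsilon})$, and sum over $k<L$.

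On $\mathcal E$, split $\{0,\dots,L-1\}$ into maximal runs on which $J_k$ is constant. Every run ends with a change of $J_k$, including the last one, since $J_L=L$. Along a run of length $s$, the values of $k-J_k$ are at least $0,1,\dots,s-1$. The run thus contributes at least

$$2\omega\frac{e^{\epsilon s}-1}{e^\epsilon-1}+2(1-\omega)\frac{e^{\epsilon s}}{e^\epsilon-1}=\frac{2(e^{\epsilon s}-\omega)}{e^\epsilon-1}\ge\frac{2e^h\epsilon s}{e^\epsilon-1}.$$

Here we used the tangent inequality $e^z\ge\omega+ze^h$. Since the run lengths sum to $L$,

$$\Big(1-\frac LN\Big)\frac{2e^h\epsilon L}{e^\epsilon-1}\le L\big(\omega a+(1-\omega)b\big)+\frac b{1-e^{-\epsilon}}.$$

Divide by $L$, and let $N\to\infty$, then $L\to\infty$, then $\epsilon\to0$. For every $h\in(0,1]$, we obtain

$$\omega a+(1-\omega)b\ge2e^h=\omega a_h+(1-\omega)b_h.\tag{13}$$

If $a\le2$, then (13) and $1-\omega\le h^2$ force $b\ge2/h$ for every $h$, which is impossible. If $2<a<a_1$, choose $h$ with $a_h=a$, and (13) gives $b\ge b_h$. If $a\ge a_1$, choose $h=1$, so that $\omega=0$ and $b\ge b_1$. Finally, $b_h\ge2e$ for every $h$. ∎

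### 4.4 Proof of Theorem 4

**The instance.** Fix $\epsilon>0$ and integers $N>L\ge1$. For $v\in\{0,1\}^N$, let $\varphi(v)=(\epsilon v,\mathbf e_v)\in\ell_1^{N+2^N}$, where $\mathbf e_v$ is the basis vector indexed by $v$. Let $\mathcal X$ be the convex hull of these points. With $|\cdot|$ denoting Hamming distance, every random $Z\in\{0,1\}^N$ satisfies

$$\|\mathbb E\varphi(Z)-\varphi(v)\|=\mathbb E\big[\epsilon|Z-v|+2\,\mathbb I_{\{Z\ne v\}}\big].\tag{14}$$

**The input.** We proceed in episodes. Each starts with the input, and hence also the output, at a vertex $\varphi(v_0)$. We supply

$$(\epsilon v_0,0),\ (\epsilon v_1,0),\ \dots,\ (\epsilon v_{L-1},0),\ \varphi(v_L),$$

where $v_{k+1}$ is obtained from $v_k$ by flipping a coordinate not yet flipped in this episode. The input moves a distance $2+\epsilon L$. Write the responses as $\mathbb E\varphi(Z_0),\dots,\mathbb E\varphi(Z_L)$. By (9), $Z_L=v_L$.

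For $k<L$, (9) and (14) give $\mathbb E|Z_k-v_k|\le a/\epsilon$. We can therefore flip a coordinate in which $Z_k$ differs from $v_k$ with probability at most $a/(\epsilon(N-L))$. Realize the $Z_k$ as a Markov chain whose consecutive pairs are maximally coupled.

Let $\mathcal E$ be the event that $|Z_k-v_{k+1}|=|Z_k-v_k|+1$ for all $k<L$. Its probability is at least $1-\delta$, where $\delta=aL/(\epsilon(N-L))$.

**Combining the constraints.** On $\mathcal E$, split $\{0,\dots,L-1\}$ into maximal runs of constant $Z_k$, with lengths $s_1,\dots,s_R$. Every run ends with a change, since $Z_{L-1}\ne v_L$. Along a run of length $s$, the distances $|Z_k-v_{k+1}|$ are at least $1,\dots,s$.

Apply (9) with $u=\varphi(v_{k+1})$, which is at distance $1+\epsilon$ from the input. Summing over $k<L$ and using (14),

$$\mathbb E\Big[\mathbb I_{\mathcal E}\,\frac\epsilon2\sum_is_i^2\Big]\le Lc,\qquad c:=a(1+\epsilon)-2(1-\delta).$$

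For any $\kappa>0$, we have $2\ge2\epsilon s_i/\kappa-\epsilon^2s_i^2/(2\kappa^2)$. Summing over the runs gives

$$\mathbb E[\mathbb I_{\mathcal E}\,2R]\ge\epsilon L\Big(\frac{2(1-\delta)}\kappa-\frac c{\kappa^2}\Big).$$

The first $N$ coordinates of the output travel from $\epsilon v_0$ to $\epsilon v_L$, a distance of $\epsilon L$. By maximal coupling, the other coordinates travel at least $2\sum_{k<L}\Pr(Z_{k+1}\ne Z_k)\ge\mathbb E[\mathbb I_{\mathcal E}\,2R]$. These bounds hold in every episode, so repeating episodes eliminates any additive constant. Hence

$$b(2+\epsilon L)\ge\epsilon L\Big(1+\frac{2(1-\delta)}\kappa-\frac c{\kappa^2}\Big).$$

Let $N\to\infty$, then $L\to\infty$, then $\epsilon\to0$. We find that $b\ge1+2/\kappa-(a-2)/\kappa^2$ for all $\kappa>0$. This is impossible for $a\le2$. For $a>2$, the choice $\kappa=a-2$ completes the proof. ∎

### 4.5 Proof of Proposition 1

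Let $U$ be the Sylvester–Hadamard matrix scaled to have entries $\pm n^{-1/2}$. It is a symmetric involution of trace zero, so $V=\{z:Uz=z\}$ has dimension $n/2$. Take $\mathcal X=\{z\in V:\|z\|_1\le1\}$.

Alternating between two inputs shows that $\phi$ is $b$-Lipschitz, and (9) shows that it fixes $\mathcal X$ pointwise. Choose a small $(n/2)$-dimensional cube $C\subset\mathcal X$, and thicken it by $\delta$ in the directions of $V^\perp$. The Jacobian of $\phi$ exists almost everywhere. Let $Q_\delta$ be its average over this box.

Then $Q_\delta$ has range in $V$ and $\|Q_\delta\|_{1\to1}\le b$. Integrating parallel to the edges of $C$ shows that $Q_\delta z\to z$ for $z\in V$ as $\delta\to0$. A subsequential limit $Q$ is therefore a linear projection onto $V$, and

$$\frac n2=\operatorname{tr}Q=\operatorname{tr}(UQ)\le n^{-1/2}\sum_{i,j}|Q_{ij}|\le\sqrt n\,b.\qquad\blacksquare$$

### 4.6 Proof of Theorem 5

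Let $\tau(k)=\min\{k+d_k-1,T\}$. We treat feedback that is due after round $T$ as arriving at the end of round $T$, which changes no decision. The number of ordered pairs of intersecting intervals $[k,\tau(k)]$ is at most $T+2\sum_k(d_k-1)\le2S$.

**Lemma 2.** *Let $\psi$ be 1-strongly convex on a compact convex set $\mathcal K$, with Bregman divergence $B$. Suppose $\|c_k\|_*\le H$ and*

$$z_{t+1}=\arg\min_{z\in\mathcal K}\Big\{\eta\sum_{k\in\mathcal F_t}\langle c_k,z\rangle+B(z,z_t)\Big\}.$$

*Then $\sum_t\|z_{t+1}-z_t\|\le\eta HT$, and for all $v_1,\dots,v_T\in\mathcal K$,*

$$\sum_k\langle c_k,z_k-v_{\tau(k)}\rangle\le\frac1\eta\sum_t\big(B(v_t,z_t)-B(v_t,z_{t+1})\big)+2\eta H^2S.$$

*Proof.* The optimality condition gives, for $v\in\mathcal K$,

$$\eta\sum_{k\in\mathcal F_t}\langle c_k,z_{t+1}-v\rangle\le B(v,z_t)-B(v,z_{t+1})-B(z_{t+1},z_t).$$

Taking $v=z_t$ yields $\|z_{t+1}-z_t\|\le\eta H|\mathcal F_t|$, which proves the first claim. For the second, take $v=v_t$, sum over $t$, and use

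$$\sum_k\langle c_k,z_k-z_{\tau(k)+1}\rangle\le\eta H^2\sum_k\sum_{j=k}^{\tau(k)}|\mathcal F_j|\le2\eta H^2S.$$

The last step holds because the double sum counts only intersecting pairs. ∎

Run SAP with rule (3) and $h=1$, and put $H=aG+b$. By (2), it suffices to construct a suitable base learner.

**Expert-algorithm.** Let $p'=1+1/\Gamma\in[p,2]$, so that $\|z\|_{p'}\le\|z\|_p\le e\|z\|_{p'}$. Take

$$\mathcal K=\{z:\|z\|_{p'}\le D\}\supseteq\mathcal X,\qquad\psi(z)=\frac{e^2\Gamma}2\|z\|_{p'}^2.$$

The function $\frac12\|\cdot\|_{p'}^2$ is $(p'-1)$-strongly convex in $\ell_{p'}$ [Ball et al., 1994], so $\psi$ is 1-strongly convex in $\ell_p$. On $\mathcal K$ we have $\|z\|\le eD$ and $\|\nabla\psi(z)\|_*\le e^2\Gamma D$. The update of Lemma 2 is an explicit mirror step followed by a rescaling, and it does not call the oracle.

For $i=1,\dots,\lceil\log_4(T+1)\rceil+1$, expert $i$ runs this update from $y_0^i=y_1^i=0$, with $c_k=\tilde g_k$ and $\eta_i=2^{i-1}(D/H)\sqrt{\Gamma/S}$. Each $B(\cdot,z)$ is $2e^2\Gamma D$-Lipschitz on $\mathcal K$. With $v_t=u_t$, the Bregman sum in Lemma 2 is therefore at most $2e^2\Gamma DP_T$.

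It remains to replace $u_{\tau(k)}$ by $u_k$. For $\theta>0$, call an interval crowded if it meets more than $\theta$ intervals, counting itself. At most $2S/\theta$ intervals are crowded, and each round lies in at most $\theta$ uncrowded ones. Consequently,

$$\sum_k\|u_{\tau(k)}-u_k\|\le\inf_{\theta>0}\Big(\frac{2DS}\theta+\theta P_T\Big)=2\sqrt{2DP_TS}.$$

Choose $i$ with $4^{i-1}\le1+P_T/D<4^i$, which is possible since $P_T\le DT$. Using $T\le S$, we obtain

$$\sum_t\big(\langle\tilde g_t,y_t^i-u_t\rangle+b\|y_t^i-y_{t-1}^i\|\big)=O\big(H\sqrt{\Gamma D(D+P_T)S}\big).\tag{15}$$

**Meta-algorithm.** Apply Lemma 2 on the simplex with the negative entropy, initial weights $\pi_1^j\propto j^{-2}$, and learning rate $1/(DH\sqrt S)$. The loss of expert $j$ is

$$c_t^j=\langle\tilde g_t,y_t^j\rangle+b\|y_t^j-y_{t-1}^j\|.$$

It is delivered together with $\tilde g_t$ and satisfies $|c_t^j|\le2eDH$. The regret to expert $i$ is $O((1+\ln i)DH\sqrt S)$, and the weights move $O(\sqrt S)$ in $\ell_1$ in total.

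The base learner outputs $y_t=\sum_j\pi_t^jy_t^j$. With $\pi_0=\pi_1$,

$$\langle\tilde g_t,y_t\rangle+b\|y_t-y_{t-1}\|\le\langle\pi_t,c_t\rangle+beD\|\pi_t-\pi_{t-1}\|_1.$$

We sum over $t$ and note that $1+\ln i\le2^{i-1}\le\sqrt{1+P_T/D}$. Together with (15) and (2), this proves the theorem. ∎

### 4.7 Proof of Corollary 1

We use the one-dimensional case of Theorem 4.1 of Qiu et al. [2026]. It concerns linear losses with slopes $|c_t|\le G'$ and prices $\lambda'_t$ announced before each round. Given $\Lambda\ge G'+2\max_t\lambda_t'$ and $\epsilon>0$, their algorithm starts at 0. Against any real sequence $(v_t)$, its dynamic regret, including its own movement cost, is

$$\tilde O\Big((\epsilon+K)\Lambda+\sqrt{K\textstyle\sum_t(c_t^2+\lambda'_t|c_t|)|v_t|}\Big),\qquad K=\max_t|v_t|+\sum_{t\ge2}|v_t-v_{t-1}|.$$

The hidden factors are logarithmic in $T$ and $1+K/\epsilon$.

Run one copy per coordinate as the base learner of SAP with rule (3) and $h=1$. Use $G'=aG$, $\lambda'_t=b\lambda_t$, $\Lambda=aG+2b\lambda$ and $\epsilon=1/n$. By Theorem 1, the quantity in the corollary is at most the sum of the $n$ coordinate regrets. The values of $K$ sum to at most $2P_T$, and the Cauchy–Schwarz inequality finishes the proof. ∎

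## 5 Conclusion

The one-projection reduction for SOCO with delayed feedback extends to every norm, provided the player averages past projections. We determined the best dimension-free factors exactly, both round by round and cumulatively. Geometrically, a point confined to any closed convex set can follow a free point, and meet it whenever it enters the set, while moving at most $2e$ times as fast. No smaller constant works in all norms. We leave open the optimal factors for a fixed $\ell_p$ with $p\notin\{1,2,\infty\}$.
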